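# A Short Proof of the Duality Gap Bound for Stochastic Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takriti, Birge, and Long bound the duality gap of scenario decomposition for stochastic unit commitment by $KC$, where $K$ counts the periods in which the scenario tree branches and $C$ depends only on the generators. The bound concerns thermal units with nonnegative costs, output limits, and minimum on- and off-times. Generation may exceed demand, and every scenario is assumed feasible. We give a short proof under the same assumptions. It uses a single operating rule that is feasible by construction, so that no schedule has to be repaired or re-optimized.

## 1 Stochastic Unit Commitment Problem

A utility must decide which generators to run before it knows the load. These decisions are slow to reverse, since a unit that has just been started or stopped has to keep its new state for some time. A common approach is to describe the load by finitely many scenarios and to separate the scenarios by Lagrangian relaxation. The problem is not convex, so one needs to know how much the relaxation loses.

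We use the model of [8, Section 10]. There are $n$ units and $T$ periods. In period $t$, unit $i$ has a state $u_t^i\in\{0,1\}$ and an output $x_t^i$, with $g_iu_t^i\le x_t^i\le G_iu_t^i$. Its cost in that period is

$$f_i(x_t^i,u_{t-1}^i,u_t^i)=u_t^i\,f_i'(x_t^i)+S_i\,u_t^i(1-u_{t-1}^i),$$

where $f_i'\ge0$ is a convex quadratic running cost and $S_i\ge0$ is the start-up cost. We write $a_i=f_i'(g_i)$ for the cost of one period at minimum output.

A unit started in period $t$ must be on in periods $t,\dots,t+L_i-1$. A unit shut down in period $t$ must be off in periods $t,\dots,t+l_i-1$. The states for $t\le0$ form a given history, which obeys these rules and is common to all schedules. We put $u_t^i=u_T^i$ for $t>T$, so that the last obligation may extend past the horizon.

There are $N$ distinct demand scenarios $d^s$, with probabilities $P_s$. Let $X_s$ be the set of schedules that obey the previous rules and satisfy $\sum_i x_t^i\ge d_t^s$ for $t=1,\dots,T$. The *bundle* $B(s,t)$ consists of the scenarios whose demands agree with $d^s$ through period $t$. Writing $F$ for the total cost of a schedule, the problem is

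$$
\begin{aligned}
z_P=\min\quad&\sum_{s=1}^N P_s\,F(x^s,u^s)\\
\text{subject to}\quad&(x^s,u^s)\in X_s,\quad s=1,\dots,N,\\
&u_t^{i,s}=u_t^{i,s'}\quad\text{for all } i \text{ whenever } B(s,t)=B(s',t).
\end{aligned}
\tag{1}
$$

The constraints in the last line are the bundle constraints of Rockafellar and Wets [6].

Bertsekas, Lauer, Sandell, and Posbergh [1] estimate the gap caused by relaxing the demand constraints of the deterministic problem. Dentcheva and Römisch [3] compare the gaps of several decompositions of nonconvex stochastic programs. The result studied here is due to Takriti, Birge, and Long [8, Proposition 10.1], who relax the bundle constraints. They force every unit to be on before each branching point and repair the optimal scenario schedules in five cases. They then argue that the optimal schedules of the restricted problems agree within bundles. Takriti and Birge [7] give a bound of the same kind for a class of production problems. We have seen only the abstract of [7], and our comparison of proofs is with [8].

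Two ideas are retained from [8]. One is to compare with the scenario optima, that is, with the classical wait-and-see bound of Madansky [4]. The other is that keeping an extra unit at minimum output never violates a demand constraint. Policies built from perfect-information solutions are studied by Mercier and Van Hentenryck [5]. Following one of several plans, and paying a bounded price at each change of plan, is a familiar device in online algorithms; see Blum and Burch [2].

In this paper, each bundle follows the schedule of its cheapest member and postpones any shut-down that is not yet safe. This rule needs no forced states, no repairs, and no second optimization. Section 2 states the relaxation, and Section 3 contains the whole proof. Section 4, which that proof does not use, examines the value of the constant.

## 2 Relaxation of the Bundle Constraints

For $s\ge2$, let $\tau(s)$ be the first period in which $s$ is the smallest index in its bundle. Choose a scenario $\sigma(s)<s$ that shares a bundle with $s$ in all earlier periods. The dual problem is $z_D=\sup_\mu\mathcal L(\mu)$, where

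$$
\mathcal L(\mu)=\min_{(x^s,u^s)\in X_s}\Bigg\{\sum_{s=1}^NP_sF(x^s,u^s)-\sum_{s=2}^N\sum_{i=1}^n\sum_{t=1}^{\tau(s)-1}\mu_t^{i,s}\big(u_t^{i,s}-u_t^{i,\sigma(s)}\big)\Bigg\}.
$$

Let $z_s$ be the minimum of $F$ over $X_s$. The multiplier terms vanish at every feasible solution of (1), so

$$\sum_sP_sz_s=\mathcal L(0)\le z_D\le z_P.\tag{2}$$

Put $B(s,t)=B(s,1)$ for $t\le0$ and $B(s,t)=B(s,T)$ for $t>T$. We call $t$ a *branching time* of $s$ if $B(s,t)\ne B(s,t-1)$, and we denote the number of these times by $K_s$. As in [8], let $K$ be the number of distinct values of $\tau$. When a bundle splits at $t$, some part loses the smallest index, and the smallest index $s'$ of that part has $\tau(s')=t$. Hence $K_s\le K$.

The periods of $1,\dots,T$ in which a given set of scenarios is a bundle form an interval, which we call the *lifetime* of that bundle. The lifetimes of the bundles containing $s$ partition the horizon.

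## 3 Duality Gap Bound

**Proposition 3.1** *Suppose that $X_s$ is nonempty for every $s$, and let*

$$C=\sum_{i=1}^n\big(S_i+(L_i+2l_i)\,a_i\big).$$

*Then (1) has a feasible solution whose cost in each scenario $s$ is at most $z_s+K_sC$. In particular,*

$$0\le z_P-z_D\le KC.$$

**Proof** Fix an optimal schedule for each scenario. For each bundle, choose among the schedules of its members one that is cheapest over the bundle's lifetime, and call it the *leader*. The schedule of $s$ is a candidate in every bundle containing $s$. Therefore the leaders met along $s$, each charged over its bundle's lifetime, cost at most $z_s$ in total.

In period $t$, give each unit the state and output that the current leader gives it, with one exception. A running unit $i$ is shut down only if

- **(a)** it has been on for the last $L_i$ periods, and
- **(b)** throughout $t,\dots,t+l_i-1$, the current bundle stays intact and its leader keeps the unit off.

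If a shut-down is refused, the unit *idles*, that is, it runs at output $g_i$.

The decisions depend only on the current and earlier bundles, so the bundle constraints hold. No output is below the leader's, so demand is met. Conditions (a) and (b) enforce the minimum on- and off-times. (An off-time inherited from the history is respected because every leader respects it.) The policy is therefore feasible.

Now fix $s$ and $i$. The unit can cost more than it does under the leaders only through start-ups and idling.

*Start-ups.* The unit is off only when the leader has it off, and it starts only when the leader has it on. Hence any start-up that is not at a branching time is also a start-up of the leader. The extra start-ups cost at most $K_sS_i$.

*Idling.* Suppose that the leader has the unit off at $t$, and that no branching time lies strictly between $t-l_i-L_i$ and $t+l_i$. By its minimum off-time, the leader has the unit off in some interval $r,\dots,r+l_i-1$ containing $t$. By its minimum on-time, the leader has no start-up in $r-L_i+1,\dots,r$, and so neither does the policy. Thus neither (a) nor (b) can prevent a shut-down at $r$. The unit is off at $r$ (by the common history if $r\le0$), and it stays off through $t$. Consequently it idles in at most $L_i+2l_i$ periods per branching time, at a cost of $a_i$ each.

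Summing over the units gives a cost of at most $z_s+K_sC$. Taking expectations and using (2) and $K_s\le K$ completes the proof. ∎

Note that the policy does not use the probabilities, and that the proof bounds the gap by $C\sum_sP_sK_s$. The branching times may be arbitrarily close to each other or to either end of the horizon. We also recover the conclusion of [8] that, for a fixed set of units, $(z_P-z_D)/N$ tends to zero whenever $K/N$ does.

## 4 Size of the Constant

Proposition 10.1 of [8] asks only that $C$ be determined by the units, so it is fully established above. Its proof, however, mentions a particular charge for unit $i$, namely

$$C_i^0=L_ia_i+\max\{S_i,\;l_ia_i\}.$$

That proof, like ours, estimates $z_P-\mathcal L(0)$. We show that our policy does at least as well as $C_i^0$, except for units for which $C_i^0$ fails as a bound on this difference.

### 4.1 Refined Cost Estimate

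**Proposition 4.1** *Proposition 3.1 remains true, with the same policy, when $C$ is replaced by $\sum_iC_i^*$, where*

$$C_i^*=\max\big\{(L_i-1)a_i+S_i,\;\;(L_i+l_i-2)a_i,\;\;2(l_i-1)a_i-S_i\big\}.$$

**Proof** Fix a scenario and a unit, and drop the index $i$. Consider a lifetime that begins in period $b$.

Suppose that the unit idles at $t$ and that (a) fails there. Its last start-up $q$ then satisfies $q<t<q+L$. The current leader is off at $t$, so it has no start-up at $q$. By the start-up argument of Section 3, this is not the first lifetime, and $q\le b$. Thus $q$ begins the stretch of on periods containing $b$, and there are at most $L-1$ such periods $t$. Together with a possible extra start-up at $b$, they cost at most $S+(L-1)a$. We call this the *entry cost*. The first lifetime has none.

Group the other idle periods of the lifetime into maximal intervals, called *spells*. If a spell begins at $p$, then (b) fails at $p$. Let $r$ be the first later period in which the bundle splits or the leader starts the unit; then $r\le p+l-1$. Condition (a) holds and (b) fails in all of $p,\dots,r-1$. The spell consists of these periods and costs at most $(l-1)a$. It ends in one of two ways.

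1. *The bundle splits at $r$.* The unit enters the next lifetime running, with its minimum on-time served. That lifetime has no entry cost.

2. *The bundle does not split at $r$.* The policy saves the leader's start-up at $r$, so the net cost of the spell is at most $(l-1)a-S$. By its minimum off-time, the leader is off at $p-1$, when the unit is on. Hence either $p=b$, or $p-1$ is an idle period at which (a) fails. Neither is possible in the first lifetime. In a later lifetime, both imply that $p$ is the first period of the lifetime at which (a) holds. There is therefore at most one such spell in it.

Charge to each branching time the spell of the first kind that precedes it, and the entry cost and spell of the second kind that follow it. The first two of these never occur together, so the charge is at most

$$\max\{(l-1)a,\;S+(L-1)a\}+\max\{0,\;(l-1)a-S\}=C^*.\qquad∎$$

### 4.2 Single-Generator Example

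The first two terms of $C_i^*$ never exceed $C_i^0$. The following example shows that the third cannot be avoided in a bound on $z_P-\mathcal L(0)$.

Take one unit with $g=G=1$ and $l\ge2$ that is on throughout its history, and let $T=2l-1$. Scenario 1 has demand one in period $T$, and scenario 2 has demand one in period $l$. All other demands are zero. The scenarios share a bundle in periods $1,\dots,l-1$, and $K=1$.

A shut-down before period $l$ would leave scenario 2 unserved. In scenario 1, any later shut-down would leave period $T$ unserved. Every feasible policy therefore pays $(2l-1)a$ in scenario 1. With perfect information, the unit could stop in period 1 and restart in period $T$, so $z_1\le S+a$. It follows that

$$z_P-\mathcal L(0)\ge P_1\big(2(l-1)a-S\big),$$

and $P_1$ may be arbitrarily close to one. Hence, whenever $C^*>C^0$, there is an instance with that unit alone in which $z_P-\mathcal L(0)>KC^0$.

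For instance, $L=1$, $l=5$, $S=0$, $a=1$, and $P_1=0.9$ give a difference of at least $7.2$, whereas $C^0=6$. The reason is that the repair in [8] treats the off periods before a branching point, but those left after it may be too few to satisfy the minimum off-time. This affects the value of the constant in that argument, and not the truth of the proposition. We do not decide whether $K\sum_iC_i^0$ always bounds the smaller quantity $z_P-z_D$.

## 5 Conclusions

For the thermal model of [8] with feasible scenarios, the bound $KC$ follows from one rule: follow the cheapest member of the current bundle, and delay unsafe shut-downs. The rule is feasible by construction, and it departs from the leaders only near branching times. The resulting cost estimate holds in each scenario separately and counts only the branchings which that scenario meets.
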